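# A Golden-Ratio Threshold for the Number of Switchings in Resilient State Estimation with $p-q$ Active Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $2q$-redundant observable plant with $p$ sensors, each of which sees a uniformly observable subsystem under bounded noise. A fixed, unknown set of at most $q$ sensors is attacked. The resilient estimator of Kim, Lee, Shim, Eun, and Seo uses $p-q$ sensors at a time and switches at most $\binom pq-1$ times. We determine how far this count can be lowered by any deterministic estimator that reads $p-q$ sensors between switchings and keeps an error bound of the same form, with a fixed factor $\lambda>3$. In the worst case over plants, the optimal count equals the value of a finite game. It is at most $q$ when $p/q<(3+\sqrt5)/2$, and it is exponential in $q$ at every fixed larger ratio. The worst case is attained by stable linear plants of large order and by nonlinear plants with three states.

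## I. Introduction

Measurements that travel over a network can be forged, and redundant sensing is a standard protection. For linear plants, the state can be recovered despite $q$ forged outputs exactly when the plant remains observable after any $2q$ outputs are deleted [2], [3]. The defender does not know which outputs to delete, however, and the reconstruction problem is NP-hard in general [4].

Switching is a common way to avoid examining all sensor subsets at all times [1], [5], [6]. Kim *et al.* [1] developed it for uniformly observable nonlinear plants. Their estimator monitors one set of $p-q$ sensors and moves to the next set on a list when a residual becomes too large. Against a fixed attacked set it switches at most $\binom pq-1$ times. Later work [7] shortens the search when the plant splits into smaller identification problems. To our knowledge, the number of switchings that a general plant requires has not been determined.

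The closest bounds come from Byzantine fault tolerance. In the replication scheme of Gupta and Vaidya [8], spare workers are called at most $q$ times, because each call exposes a faulty worker. Jehl [9] proved a quadratic lower bound on the number of quorum changes when a failure need not be attributable to a single process. In state estimation, noise can conceal who is responsible for an inconsistency, and one inconsistency can involve many sensors.

In this paper, we allow the estimator unlimited memory and computation, and we let it read every sensor whenever it switches. It must be deterministic and must read only $p-q$ sensors in between. Its error must stay below $\lambda\delta/\ell$, where $\delta$ bounds the error of the single-sensor observers, $\ell$ is the observability margin, and $\lambda>3$ is fixed. We prove that the optimal number of switchings, in the worst case over plants, is the value $V(p,q)$ of a game on subsets of the sensors.

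This value changes abruptly at the square of the golden ratio, $p/q=2.618\ldots$. Below it, $V\le q$. For instance, five switchings suffice for $p=26$ and $q=10$, where the bound of [1] is $5{,}311{,}734$. At any fixed ratio above it, $V$ is exponential in $q$. For fixed $q$ and growing $p$, it has the same order $p^q$ as the bound of [1].

Several ingredients are classical. Our estimator is of set-membership type, as in [10]. It asks for more data only when its remaining hypotheses disagree, as in "knows what it knows" learning [11]. The game is analyzed with Johnson's counting argument [12] and Hoeffding's inequality [13], and the linear example uses Shamir's secret sharing [14].

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $p>2q\ge2$, and write
$$[p]:=\{1,\dots,p\},\qquad m:=p-2q,\qquad \mathcal I:=\{I\subseteq[p]:|I|=p-q\}.$$
Unless stated otherwise, distances are measured in the maximum norm. The plant is the smooth system
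$$\dot x=f(x)+g(x)u,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p].\tag{1}$$
The state stays in $\mathcal X:=\{x\in\mathbb R^n:\|x\|\le M_x\}$, the scalar input stays in a known compact set, and the noise satisfies $|v_i|\le M_v$ with $M_v>0$. All signals are measurable and locally bounded.

**Assumption 1.** There is an unknown $U\in\mathcal I$ such that $a_i\equiv0$ for all $i\in U$. ◇

A *scenario* is a choice of initial state, input, noise, and attack that meets these conditions.

**Definition 1.** A *switching estimator* is a deterministic causal rule that holds an *active set* $I\in\mathcal I$ and produces an estimate $\hat x(t)$. Between switchings it receives only $u$ and $\{y_i\}_{i\in I}$. It may *switch* at any time. It then receives the whole past of all $p$ outputs and chooses an active set, possibly the same one. Switchings at the same instant are counted separately, and $\hat x(t)$ is issued after those at time $t$. ◇

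We ask how many switchings on $[0,\infty)$ an accurate estimator needs in its worst scenario.

### B. Preliminaries

We work with the class of plants in [1].

**Assumption 2.** For each $i\in[p]$ there is $n_i$ such that $z_i=\Phi_i(x):=(h_i,L_fh_i,\dots,L_f^{n_i-1}h_i)(x)$ forms the first $n_i$ components of a diffeomorphism of $\mathbb R^n$ and obeys
$$\dot z_{i,j}=z_{i,j+1}+\beta_{i,j}(z_{i,1},\dots,z_{i,j})u,\quad j\in[n_i],$$
where $z_{i,n_i+1}:=\alpha_i(z_i)$, and $\alpha_i$ and $\beta_{i,j}$ are globally Lipschitz. ◇

Let $M_z$ bound every $\|\Phi_i\|$ on $\mathcal X$.

**Lemma 1** ([1, Lemma 1], [15])**.** Under Assumptions 1 and 2, there are high-gain observers, the $i$-th driven by $u$ and $y_i$ alone, whose states satisfy
$$\|\hat z_i(t)-\Phi_i(x(t))\|\le\delta(t):=\max\{c_1M_ze^{-\theta t/8},\,c_2M_v\},\quad i\in U.\tag{2}$$
The constants $\theta\ge1$ and $c_1,c_2>0$ can be chosen in terms of the orders $n_i$, the input bound, and an upper bound on the Lipschitz constants in Assumption 2. ◇

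We always choose the constants in this way. The signals $\hat z_i$ are taken right-continuous if the observers are reset as in [1].

For $J\subseteq[p]$, let $\Phi_J$ and $\hat z_J$ stack the blocks indexed by $J$. The plant is *$2q$-redundant observable* if $\Phi_J$ is an injective immersion on $\mathcal X$ whenever $|J|=m$. By [1, Proposition 1], the margin
$$\ell:=\min_{|J|=m}\ \inf_{x\ne x'\in\mathcal X}\frac{\|\Phi_J(x)-\Phi_J(x')\|}{\|x-x'\|}$$
is then positive. Conversely, $\ell>0$ implies $2q$-redundant observability.

**Definition 2.** A switching estimator is *$\lambda$-accurate* if $\|\hat x(t)-x(t)\|\le\lambda\delta(t)/\ell$ for all $t\ge0$ in every scenario. ◇

The estimator of [1, Theorem 2] outputs $\Psi^I(\hat z_I)$, where $\Psi^I$ is a globally Lipschitz left inverse of $\Phi_I$ with values in $\mathcal X$. Its decision to switch also depends only on $\hat z_I$. It is therefore a switching estimator, and its guarantee is $\lambda$-accuracy with
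$$\lambda=1+\max_{I\in\mathcal I}\mathrm{Lip}(\mathrm{id}-\Phi_I\circ\Psi^I).\tag{3}$$

## III. Main Results

### A. The Switching Game

In round $k=1,2,\dots$, a defender names $I_k\in\mathcal I$. An attacker answers with $U_k\in\mathcal I$, and we put $J_k:=I_k\cap U_k$. The answer must be *legal*, which means that
$$|J_j\cap U_k|<m\quad\text{for all }j<k.\tag{4}$$
The game stops when no legal set remains. Informally, $U_k$ is a false explanation of the data on the active set $I_k$, and (4) records what is learned by refuting it.

Legality in round $k$ depends only on $J_1,\dots,J_{k-1}$. Since $|J_j|\ge m$, the sets $J_j$ are distinct, so the game is finite.

**Definition 3.** Let $V+1=V(p,q)+1$ be the number of rounds when the defender minimizes and the attacker maximizes this number. ◇

We have $V\ge1$, because the attacker can arrange $|J_1|=m$ and then omit an element of $J_1$.

### B. Resilient State Estimation with $V$ Switchings

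**Theorem 1.** Under Assumptions 1 and 2, let (1) be $2q$-redundant observable. For every $\lambda>3$, there is a $\lambda$-accurate switching estimator that switches at most $V(p,q)$ times in every scenario. ◇

*Proof:* Put $E:=\delta(t)/\ell$. Say that $\xi\in\mathcal X$ *fits* $J\subseteq[p]$ at time $t$ if $\|\hat z_J(t)-\Phi_J(\xi)\|\le\delta(t)$. By (2), $x(t)$ fits $U$. By the definition of $\ell$,
$$\text{two points that fit a common set of $m$ sensors are within }2E.\tag{5}$$
The *center* of a nonempty compact set means the center of the smallest coordinate box containing it. It is within half the diameter of every point of the set.

The estimator plays the defender's optimal strategy. After $k-1$ switchings, $k-1$ rounds have been completed and $I_k$ is active. We maintain the invariant that the true set $U$ is legal. Define
$$\mathcal C(t):=\{\xi\in\mathcal X:\ \xi\text{ fits }I_k\cap U'\text{ for some legal }U'\}.$$
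This compact set is computed from the active sensors, and it contains $x(t)$. While its diameter is less than $2\lambda E$, the estimator outputs its center, so the error is less than $\lambda E$.

The estimator switches at the first time at which the diameter is at least $2\lambda E$. If such times exist, there is a first one, by compactness of $\mathcal X$ and right-continuity of $\hat z$.

With all sensors available, it computes the center $\bar x$ of the set of points that fit some member of $\mathcal I$. That set contains $x(t)$ and has diameter at most $2E$ by (5). Hence $\|\bar x-x(t)\|\le E$.

Next, it selects $\xi\in\mathcal C(t)$ with $\|\xi-\bar x\|\ge\lambda E$, and a legal $U_k$ such that $\xi$ fits $J_k=I_k\cap U_k$. It records $U_k$ as the attacker's answer. Both $\xi$ and $x(t)$ fit $J_k\cap U$, while
$$\|\xi-x(t)\|\ge(\lambda-1)E>2E.$$
By (5), $|J_k\cap U|<m$, so $U$ remains legal.

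After $K$ switchings, round $K+1$ can therefore still be played. This gives $K\le V$. ∎

**Remark 1.** The estimator uses only the present values of the $\hat z_i$. If a switching reveals only the newly activated sensors, two switchings do the work of one, because $q<p-q$. For the moving attacks of [1, Assumption 3], the proof of [1, Theorem 2] gives intervals on each of which (2) holds with a fixed $U$. Restarting the game from the current active set then gives at most $V$ switchings per interval. We do not claim that $\mathcal C(t)$ can be computed efficiently. ◇

### C. The Threshold

**Theorem 2.** Let $p>2q\ge2$ and $\rho:=q/p$.

1. If $p/q<(3+\sqrt5)/2$, then $V\le q$.
2. If $p/q>(3+\sqrt5)/2$, then $V+1\ge\exp\big(\tfrac q2(1-3\rho+\rho^2)^2\big)$.
3. In all cases, $\binom{p-q}{q}\big/\binom{2q}{q}\le V+1\le\binom{p-q}{q}$.
4. For each $\epsilon>0$ there is $c_\epsilon>0$ such that $V\ge c_\epsilon q$ whenever $\tfrac52+\epsilon\le p/q\le3$. ◇

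Part 4 shows that the linear order in part 1 is correct just below the threshold.

*Proof:* Put $\nu:=p-q=q+m$.

1) The hypothesis is equivalent to $m\nu<q^2$. In particular, $m<q$. Let
$$k_0:=\min\{q-m+1,\lceil q/2\rceil\}.$$
We claim that, for $k\le k_0+1$, the defender can choose $I_k$ so that every legal set has at least $m+k-1$ elements in $I_k$.

For $k=1$, any choice works. Suppose that the claim holds for some $k\le k_0$. Choose $S\subseteq J_k$ with $|S|=m+k-1\le q$, and choose $I_{k+1}$ disjoint from $S$. By (4), every set that is legal from now on omits at least $k$ elements of $S$. It therefore omits at most $q-k$ elements of $I_{k+1}$, and contains at least $m+k$ of them. This proves the claim.

After round $k_0$, the defender repeats $I_{k_0+1}$. Suppose that $N\ge1$ further rounds are played. Shrink each of their sets $J_k$ to size $\sigma:=m+k_0$. This yields $N$ subsets of a $\nu$-element set with pairwise intersections of size at most $m-1$.

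If $k_0=\lceil q/2\rceil$, any two $\sigma$-element subsets share at least $2\sigma-\nu\ge m$ elements. Hence $N=1$ and $V\le\lceil q/2\rceil$.

Otherwise, $\sigma=q+1$ and $2k_0<q$. We count as in [12]. If $d_i$ of the subsets contain $i$, then
$$\frac{(N\sigma)^2}{\nu}\le\sum_id_i^2\le N\sigma+N(N-1)(m-1).$$
Thus $N\big(\sigma^2-\nu(m-1)\big)\le\nu(k_0+1)$. Since $\sigma^2>m\nu$, we obtain $N\le k_0+1$. The game has at most $2k_0+1$ rounds, so $V<q$.

2) Let $U'$ be uniformly distributed on $\mathcal I$. Its complement is a sample of size $q$ drawn without replacement. By [13, Theorems 1 and 4], for every $S\subseteq[p]$ and $s>0$,
$$\Pr\{|S\cap U'|\ge(1-\rho)|S|+s\}\le e^{-2s^2/q}.\tag{6}$$
Define $s$ by
$$2s:=m-(1-\rho)^3p=q(1-3\rho+\rho^2).$$
It is positive by hypothesis. Put $\gamma:=e^{-2s^2/q}$.

Whenever possible, the attacker picks a legal $U_k$ with $|J_k|<(1-\rho)^2p+s$. By (6) with $S=I_k$, this size requirement excludes at most a fraction $\gamma$ of $\mathcal I$.

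Every earlier $J_j$ that meets the requirement satisfies $(1-\rho)|J_j|+s\le m$. By (6) with $S=J_j$, it makes at most a fraction $\gamma$ of $\mathcal I$ illegal. The attacker can thus follow this rule in every round with $k\gamma<1$, and can then play one more round. The game lasts at least $1/\gamma$ rounds.

3) If the defender repeats one set $I$, no two of the sets $J_k\subseteq I$ contain a common $m$-element subset. There are then at most $\binom\nu m=\binom{p-q}q$ rounds.

For the lower bound, the attacker answers with one of the $\binom{p-q}q$ sets that give $|J_k|=m$. Such an answer excludes only the $\binom{2q}q$ members of $\mathcal I$ that contain $J_k$. Round $k$ can therefore be played whenever $(k-1)\binom{2q}q<\binom{p-q}q$.

4) See the Appendix. ∎

### D. Necessity of $V$ Switchings

**Theorem 3.** Let $p>2q\ge2$. There are $2q$-redundant observable plants satisfying Assumption 2 with the following properties.

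1. For every $\lambda>0$ and $M_v>0$, there is an exponentially stable linear plant of order $4m2^p$ on which every $\lambda$-accurate switching estimator switches at least $V$ times in some scenario.
2. For every $M_v\in(0,1]$ and $T>0$, there is a plant with
$$n=3,\qquad M_x=3,\qquad \ell\ge\tfrac13,\qquad \delta(t)\le C\max\{e^{-t/8},M_v\},$$
where $C$ is an absolute constant. On this plant, any switching estimator whose error is less than $\frac12$ for all $t\ge T$ in all scenarios switches at least $V$ times in some scenario. ◇

On the second plant, $V$ switchings give an eventual error of order $M_v$ by Theorem 1. With one switching fewer, an error of $\frac12$ cannot be avoided. Taking $M_v$ small and $T$ large in part 2, and using part 1 for linear plants, we obtain the following.

**Corollary 1.** Fix $\lambda>3$. Under Assumptions 1 and 2, the optimal number of switchings of a $\lambda$-accurate switching estimator, maximized over all $2q$-redundant observable plants with $p$ sensors, is exactly $V(p,q)$. The maximum is unchanged if only stable linear plants, or only three-state plants, are admitted. ◇

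Both parts of Theorem 3 follow from one lemma. A *record* is a sequence $\mathbf J=(J_1,\dots,J_k)$, $0\le k\le V$, produced by $k$ rounds of the game.

**Lemma 2.** Let $u\equiv0$, $D>0$, and $0<t_0<\dots<t_V$. Suppose that each record $\mathbf J$ is assigned a bounded measurable signal $y^{\mathbf J}:[0,t_V]\to\mathbb R^p$. Suppose also that each $U$ that is legal after $\mathbf J$ is assigned a trajectory $x^{\mathbf J,U}$ that stays in $\mathcal X$. Assume the following.

- **(P1)** For $i\in U$, $|y_i^{\mathbf J}-h_i(x^{\mathbf J,U})|\le M_v$ on $[0,t_V]$.
- **(P2)** Appending $J_k$ to $(J_1,\dots,J_{k-1})$ changes the assigned signal only at times $t\ge t_{k-1}$, and only in components $i\notin J_k$.
- **(P3)** If $\mathbf J$ has length $V$ and $\mathbf J'$ is its prefix of length $k-1<V$, then any two trajectories $x^{\mathbf J,U}$ and $x^{\mathbf J',U'}$ are at least $2D$ apart at some time in $[t_{k-1},t_k)$.

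Then any switching estimator whose error is less than $D$ on $[t_0,t_V]$ in all scenarios switches at least $V$ times in some scenario. ◇

*Proof:* By (P1), $y^{\mathbf J}$ is the measurement of a scenario with trajectory $x^{\mathbf J,U}$, in which only sensors outside $U$ are attacked. Noise and attack are set to zero after $t_V$.

Suppose that the estimator always switches fewer than $V$ times. We let it play against the attacker's optimal strategy. This strategy leaves a legal set after each of the first $V$ rounds. Given $\mathbf J_{k-1}=(J_1,\dots,J_{k-1})$, let $I_k$ be the set that is active just before $t_{k-1}$ when the measurement is $y^{\mathbf J_{k-1}}$. Let $U_k$ be the attacker's answer.

After $V$ rounds, choose a legal $U$. The *main scenario* has trajectory $x^{\mathbf J_V,U}$ and measurement $y:=y^{\mathbf J_V}$.

Fix $k\in[V]$, and consider a second scenario with trajectory $x^{\mathbf J_{k-1},U_k}$. Its sensors $i\in U_k$ are unattacked and report $y_i^{\mathbf J_{k-1}}$. Its other sensors are attacked so that they report $y_i$. By (P2), the two scenarios have identical measurements before $t_{k-1}$, so $I_k$ is active just before that time in both. Since $I_k\cap U_k=J_k$, they also have identical measurements on $I_k$ before $t_k$.

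If the main scenario had no switching in $[t_{k-1},t_k)$, the estimator would behave identically in both scenarios throughout that interval. By (P3), its error would reach $D$ in one of them. Hence the main scenario has a switching in each of $V$ disjoint intervals, a contradiction. ∎

## IV. Examples Attaining the Bound

We now prove Theorem 3. Both plants have $g=0$.

### A. A Stable Linear Plant

Let $R\ge p^2$ be a parameter. Assign distinct frequencies $\omega_J\in[2^p]$ to the subsets $J\subseteq[p]$, and put
$$\mu_J:=-\frac1R+\sqrt{-1}\,\omega_J,\qquad \zeta_{J,i}:=\begin{cases}Ri,&i\in J,\\ i,&i\notin J.\end{cases}$$
For each $J$, the plant has two complex polynomials $P_J$ and $Q_J$ of degree less than $m$. The state lists the real and imaginary parts of their coefficients, so $n=4m2^p$. Define
$$\dot P_J=\mu_JP_J+Q_J,\qquad \dot Q_J=\mu_JQ_J,\qquad h_i=\sum_J\operatorname{Re}P_J(\zeta_{J,i}),\tag{7}$$
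and let $M_x:=RM_v$. The plant is exponentially stable.

**Lemma 3.** Plant (7) satisfies Assumption 2 with $n_i=4\cdot2^p$ and is $2q$-redundant observable. There is $C_0$, depending only on $p$, such that $\delta(t)/\ell\le C_0M_v$ for $t\ge\sqrt R$. ◇

*Proof:* See the Appendix. ∎

In block $J$, the sensors in $J$ hold shares of the secret $P_J(0)$. Fewer than $m$ shares say nothing about the secret, and the attack exploits this.

*Proof of Theorem 3, part 1:* Choose $\Lambda>\max\{2,10V\lambda C_0\}$, and set
$$R:=p^2\Lambda^{2V},\qquad t_k:=\Lambda^k\sqrt R,\qquad \eta:=M_v/V.$$
For a record $\mathbf J=(J_1,\dots,J_k)$, a legal $U$, and $j\le k$, let
$$e_j(t):=\eta\,\frac{t}{t_{j-1}}\,e^{\mu_{J_j}t},\qquad \Pi_j(\zeta):=\prod_{l\in J_j\cap U}\Big(1-\frac{\zeta}{Rl}\Big).$$
Legality gives $\deg\Pi_j<m$. Since the $J_j$ are distinct, we can define a trajectory $x^{\mathbf J,U}$ of (7) by
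$$P_{J_j}=e_j(t)\,\Pi_j,\qquad Q_{J_j}=\frac{\eta}{t_{j-1}}e^{\mu_{J_j}t}\,\Pi_j,\qquad j\le k,$$
with all other blocks zero. It stays in $\mathcal X$, because $te^{-t/R}\le R$ and the coefficients of $\Pi_j$ have modulus at most one. Let
$$y_i^{\mathbf J}(t):=\sum_{j\le k:\ t_{j-1}\le t,\ i\notin J_j}\operatorname{Re}e_j(t).$$
Property (P2) holds by construction.

For (P1), fix $i\in U$ and consider the contribution of block $J_j$ to $y_i^{\mathbf J}-h_i$. If $i\in J_j$, it vanishes because $\Pi_j(Ri)=0$. If $i\notin J_j$, then $1-p^2/R\le\Pi_j(i)\le1$. The contribution then has modulus at most $\eta$ before $t_{j-1}$, and at most $\eta\Lambda^Vp^2/R\le\eta$ on $[t_{j-1},t_V]$. The total is at most $V\eta=M_v$.

For (P3), take $t=t_k/2$, which lies in $[t_{k-1},t_k)$ and is at most $R/2$. The constant coefficient of $P_{J_k}$ is $e_k(t)$ on one trajectory and zero on the other. Their distance is therefore at least
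$$\frac{|e_k(t)|}{\sqrt2}\ge\frac{\eta\Lambda e^{-1/2}}{2\sqrt2}>\frac{\eta\Lambda}5.$$
Thus (P3) holds with $D=\eta\Lambda/10>\lambda C_0M_v$. Lemmas 2 and 3 complete the proof. ∎

**Remark 2.** This example also covers the plant-dependent factor (3). Let $\Psi^I$ be the Euclidean projection onto the convex set $\Phi_I(\mathcal X)$, followed by $\Phi_I^{-1}$. The identity minus this projection is nonexpansive in the Euclidean norm. Hence (3) is at most $1+\sqrt{4p2^p}$ for every $R$. With this number as $\lambda$, we obtain a plant on which the error bound that [1] guarantees with these left inverses cannot be met with fewer than $V$ switchings. ◇

### B. A Nonlinear Plant with Three States

The second plant is an oscillator with a constant bias. Its slowly growing amplitude acts as a clock, and its phase occasionally advances by a quarter turn. The bias, which is hidden in the noise, determines which sensors fail to show each advance.

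Write $x=(r\cos\vartheta,r\sin\vartheta,w)$, and put $r_k:=1+(k+1)/(V+1)$ for $0\le k\le V$. For $k\in[V]$, choose a smooth function $b_k:\mathbb R\to[0,\pi/2]$ that is supported in $(r_{k-1},r_k)$ and attains $\pi/2$.

Let $\mathbf Z$ range over the sequences $(Z_1,\dots,Z_k)$, $0\le k\le V$, of subsets of $[p]$ with fewer than $m$ elements. Choose distinct points $w_{\mathbf Z}\in(0,M_v)$. Choose smooth functions $\psi_{\mathbf Z}:\mathbb R\to[0,1]$ with disjoint compact supports and $\psi_{\mathbf Z}(w_{\mathbf Z})=1$. Define
$$B(r,w):=\sum_{\mathbf Z}\psi_{\mathbf Z}(w)\sum_jb_j(r),\qquad B_i(r,w):=\sum_{\mathbf Z}\psi_{\mathbf Z}(w)\sum_{j:\,i\in Z_j}b_j(r),$$
where $j$ runs up to the length of $\mathbf Z$. At every point, $0\le B_i\le\pi/2$, and fewer than $m$ of the $B_i$ are nonzero.

Finally, let $\chi(r,w)\ge0$ be smooth, compactly supported in $(0,3)\times\mathbb R$, and equal to one on $[1,2]\times[0,1]$. With $M_x=3$, the plant is
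$$\dot r=\varepsilon\chi,\qquad \dot\vartheta=1+\varepsilon\chi\,\partial_rB,\qquad \dot w=0,\qquad h_i=w+r\cos(\vartheta-B_i).\tag{8}$$
It is linear near the axis $r=0$, and hence smooth on $\mathbb R^3$.

**Lemma 4.** For all sufficiently small $\varepsilon>0$, plant (8) satisfies Assumption 2 with $n_i=3$ and $\mathrm{Lip}(\alpha_i)\le2$. Moreover, $M_z=8$ is admissible and $\ell\ge1/3$. ◇

*Proof:* See the Appendix. ∎

*Proof of Theorem 3, part 2:* Lemmas 1 and 4 give the bounds on $\ell$ and $\delta$. Put $t_k:=(r_k-1)/\varepsilon$, and decrease $\varepsilon$ until $t_0\ge T$.

For a record $\mathbf J$ of length $k$ and a legal $U$, let $Z_j:=J_j\cap U$. These sets have fewer than $m$ elements. Let $x^{\mathbf J,U}$ start at $(1,0,w_{\mathbf Z})$. It stays in $\mathcal X$ because $r$ never exceeds $3$. On $[0,t_V]$ it satisfies
$$r=1+\varepsilon t,\qquad \vartheta=t+\sum_{j\le k}b_j(r).$$
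With this function $r(t)$, define
$$y_i^{\mathbf J}(t):=r\cos\Big(t+\sum_{j\le k:\ i\notin J_j}b_j(r)\Big).$$
For $i\in U$ we have $h_i(x^{\mathbf J,U})-y_i^{\mathbf J}=w_{\mathbf Z}$, which gives (P1). Property (P2) follows from the support of $b_k$.

When $b_k(r)=\pi/2$, the two trajectories in (P3) are a quarter turn apart on a circle of radius at least one. Their distance in the maximum norm is at least one. Lemma 2 applies with $D=1/2$. ∎

The next two remarks explain two features of these examples.

**Remark 3.** When $V>q$, a hard plant must become ill-conditioned as $\lambda$ grows. Indeed, put $\kappa:=\mathrm{Lip}(\Phi_{[p]}|_{\mathcal X})/\ell$. Elimination of exposed sensors, as in [8], gives $(\kappa+3)$-accuracy with $q$ switchings.

To see this, output any $\xi\in\mathcal X$ with $\|\hat z_I-\Phi_I(\xi)\|<(\kappa+2)\delta$, and switch when there is none. The accuracy follows from $|I\cap U|\ge m$. At a switching, the point $\bar x\in\mathcal X$ from Theorem 1 satisfies $\|\hat z_i-\Phi_i(\bar x)\|\le(\kappa+1)\delta$ for all $i\in U$. Some active sensor violates this inequality and can be dropped permanently. ◇

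**Remark 4.** Exponential growth in a fixed dimension requires nonlinearity. For a linear plant of order $n$ and $\lambda>3$, at most $\binom{n+q+1}q-1$ switchings are needed.

In the proof of Theorem 1, (5) shows that no point within $E$ of $\bar x$ fits $J_k$. For a linear plant the constraints are convex, so Helly's theorem gives $W_k\subseteq J_k$ with the same property and $|W_k|\le n+1$. Then $W_k\not\subseteq U$, and the estimator may also discard every $U'$ that contains $W_k$.

After $K$ switchings, put $U_{K+1}:=U$, $W_{K+1}:=\emptyset$, and $A_k:=[p]\setminus U_k$. We have $W_k\cap A_k=\emptyset$, and $W_j\cap A_k\ne\emptyset$ for $j<k$. By Frankl's theorem [16], such a sequence with $|W_k|\le n+1$ and $|A_k|\le q$ has at most $\binom{n+q+1}q$ terms. ◇

## V. Conclusion

For deterministic estimators with $p-q$ active sensors and a fixed accuracy factor $\lambda>3$, the worst-case number of switchings is exactly $V(p,q)$. The count $\binom pq-1$ of [1] can be reduced to at most $q$ when $p/q<(3+\sqrt5)/2$. At every fixed larger ratio, no such estimator avoids exponential growth on all plants. The exact exponential rate above the threshold, the order of $V$ for $p/q\le5/2$, and the effect of randomization remain open.

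## Appendix

*Proof of Theorem 2, part 4:* We have $(\frac12+\epsilon)q\le m\le q$, so $\tau:=m/\nu\in(\frac13,\frac12]$. Put $\eta:=\min\{1/252,\,2\epsilon/9\}$. Since $V\ge1$, it suffices to show that the attacker can play every round $k\le\eta q/2$ when $q$ is large in terms of $\epsilon$.

Given $I_k$, the attacker first selects $J_k\subseteq I_k$ of size $m+k-1$ such that
$$\big|\,|J_k\cap S|-\tau|I_k\cap S|\,\big|\le\eta q\tag{9}$$
whenever $S$ is an earlier $J_j$, or the complement of a union of one or two earlier sets $J_j$. A uniformly random choice works with positive probability. Indeed, the mean of $|J_k\cap S|$ is within $\eta q/2$ of $\tau|I_k\cap S|$. By Hoeffding's inequality, each of the at most $q^2$ conditions fails with probability at most $2e^{-\eta^2q/4}$.

Let $Y$ be a union of one or two earlier sets. Since $|I_k\setminus Y|\ge\nu-|Y|$, (9) gives
$$\nu-|Y\cup J_k|\le(1-\tau)(\nu-|Y|)+\eta q.$$
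Apply this twice, starting from $\nu-|J_j|\le q$. The union of any three of the sets $J_j$ then has size at least
$$\nu-(4/9+2\eta)q\ge q+12\eta q.$$

Call an earlier $J_j$ *hidden* if $|J_j\cap I_k|<4\eta q$. Only $q$ sensors lie outside $I_k$, so at most two sets are hidden. At least $2(m-4\eta q)-q\ge\eta q$ sensors outside $I_k$ therefore belong to all hidden sets. Choose a set $S_k$ of $k-1$ such sensors, and put
$$U_k:=J_k\cup\big([p]\setminus(I_k\cup S_k)\big).$$
Then $U_k\in\mathcal I$ and $I_k\cap U_k=J_k$.

Since $|J_j|=m+j-1$, legality requires $|J_j\setminus U_k|\ge j$ for $j<k$. If $J_j$ is hidden, this follows from $S_k\subseteq J_j$. Otherwise, (9) gives
$$|J_j\setminus U_k|\ge(1-\tau)|J_j\cap I_k|-\eta q\ge\eta q\ge j.\qquad∎$$

*Proof of Lemma 3:* Fix $i$. The real and imaginary parts of the values $P_J(\zeta_{J,i})$ and $Q_J(\zeta_{J,i})$ are $4\cdot2^p$ independent linear functions of the state. They form the state of a linear system with output $h_i$.

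This system has one Jordan block of size two for each of the distinct eigenvalues $\mu_J$ and $\bar\mu_J$. The output is nonzero on each eigenvector, so the system is observable. The same is true at $1/R=0$. By compactness, its observability matrix, the inverse of that matrix, and the coefficients of its characteristic polynomial are bounded for $1/R\in[0,p^{-2}]$. Hence Assumption 2 holds, and $\theta,c_1,c_2$ can be chosen in terms of $p$ alone.

For fixed $J$, the $p$ nodes $\zeta_{J,i}$ are distinct. Any two of them satisfy $|\zeta-\zeta'|\ge1$ and $|\zeta'|\le p|\zeta-\zeta'|$. The Lagrange basis polynomials of any $m$ nodes thus have coefficients of modulus at most $(p+1)^{m-1}$. Interpolation therefore recovers the state from any $m$ blocks $\Phi_i(x)$ by a linear map whose norm is bounded in terms of $p$. This bounds $1/\ell$ in terms of $p$.

Finally, we can take $M_z=C_1R^mM_v$, with $C_1$ depending only on $p$. The claim follows from (2), since $R^me^{-\sqrt R/8}$ is bounded in terms of $p$. ∎

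*Proof of Lemma 4:* First let $\varepsilon=0$. Then $\Phi_i=H\circ\Theta_i$, where
$$\Theta_i:(r,\vartheta,w)\mapsto(r,\vartheta-B_i(r,w),w),\qquad H(x):=(x_1+x_3,-x_2,-x_1).$$
The map $\Theta_i$ is a diffeomorphism that equals the identity outside a compact set. Thus $\Phi_i$ is a bi-Lipschitz diffeomorphism of $\mathbb R^3$. Also, $L_f^3h_i=-L_fh_i$, and $\|\Phi_i\|\le3+3\sqrt2<8$ on $\mathcal X$.

Take two states $x$ and $x'$, ordered so that $\vartheta-\vartheta'$ equals some $\Delta\in[0,\pi]$ modulo $2\pi$. Among any $m$ sensors, there is one with $B_i(r,w)=0$. For this sensor, the angles of $\Theta_i(x)$ and $\Theta_i(x')$ differ by some $\Delta'\in[\Delta,\Delta+\pi/2]$. Considering $\Delta'\le\pi$ and $\Delta'>\pi$ separately, we get
$$1-\cos\Delta'\ge\tfrac12(1-\cos\Delta).$$
The squared Euclidean distance between the planar parts of $x$ and $x'$ is $(r-r')^2+2rr'(1-\cos\Delta)$. Hence $\Theta_i$ reduces their maximum-norm distance by at most a factor of two, and it preserves $w-w'$. Since $\|H(\xi)\|\ge\max\{|\xi_1|,|\xi_2|,|\xi_3|/2\}$, it follows that $\ell\ge1/2$.

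For $\varepsilon>0$, each $L_f^jh_i$ with $j\le3$ changes by a function that is supported in a fixed compact set and has $C^1$ norm $O(\varepsilon)$. For small $\varepsilon$, therefore, $\Phi_i$ remains a diffeomorphism with a uniformly Lipschitz inverse, $\|\Phi_i\|\le8$ on $\mathcal X$, and $\ell\ge1/3$. Moreover,
$$\alpha_i(z_i)=-z_{i,2}+(L_f^3h_i+L_fh_i)\big(\Phi_i^{-1}(z_i)\big)$$
has Lipschitz constant at most $1+O(\varepsilon)\le2$. ∎
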